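# The Price of Permutation Invariance in Robust Federated Inference with Calibrated, Conditionally Independent Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust federated inference, a server combines the probability vectors of $n$ clients, up to $f$ of which are replaced by an adversary. The trimmed mean and the robust DeepSet aggregator both ignore which client sent which vector. We determine the cost of this symmetry for clients that differ by label skew, are calibrated on their own data, and report independently given the label.

Without corruption the cost is zero. With corruption, symmetry can square the tolerable fraction of corrupted clients. Suppose that the clients' prior log-odds differ by at most $\Lambda$ and that, as $n\to\infty$, the best aggregator tolerates a fraction $\varepsilon$. The worst-case tolerance of the best permutation-invariant aggregator is then exactly $F_\Lambda(\varepsilon)$, an explicit piecewise linear function with $F_\Lambda(\varepsilon)\sim 8\varepsilon^2/\Lambda$ as $\varepsilon\to0$. A DeepSet attains this value. With two classes and priors between $0.1$ and $0.9$, a tolerance of 30% can fall to 10%. We also prove a version for finite $n$, and show that the squaring occurs almost surely for Dirichlet priors and Gaussian features.

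## 1 Introduction

Federated inference answers a query by combining the predictions of models held by different clients. Dhasade et al. (2025) formalized its robust version, in which an adversary may replace any $f<n/2$ predictions on each query. They proved margin certificates for the coordinate-wise trimmed mean (CWTM) and for a DeepSet with CWTM pooling. They chose the DeepSet because its invariance to the order of the clients makes adversarial training cheaper.

One could try to improve these results through sharper certificates, larger networks, other pooling rules or better training. All such improvements keep the aggregator permutation invariant. This restriction looks harmless: in the model studied below, the Bayes rule for uncorrupted reports is itself permutation invariant, however skewed the clients' data. We show that it becomes costly once an adversary is present, and we compute how far any permutation-invariant method can go.

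### 1.1 Main Contributions

Our results concern *regular* systems, in which the local distributions differ only in their label priors, each client is calibrated for its own distribution, and the reports are independent given the label. The hard instances are in particular instances of the general problem of Dhasade et al.

**The exact price of symmetry.** Consider large regular systems with label skew at most $\Lambda$ in which the best aggregator tolerates a corrupted fraction $\varepsilon$. An explicit DeepSet tolerates every fraction below $F_\Lambda(\varepsilon)$. For every $\varepsilon$, $\Lambda$ and number of classes, there is such a system in which no permutation-invariant aggregator tolerates more (Theorem 1). Dividing each report by its sender's prior before pooling restores the full tolerance $\varepsilon$ (Lemma 2).

**Finitely many clients.** If any aggregator has error at most $1/4$ on each class against $f$ corruptions, then a DeepSet has error at most $(K-1)e^{-f^2/(8n)}$ against $f^2/(4n(\Lambda+3))$ corruptions, where $K$ is the number of classes. For $\Lambda\ge1$ this budget cannot be improved by more than a constant factor (Theorem 2). In one example, a single corruption reduces every permutation-invariant aggregator to chance, while a prior-corrected vote beats chance against order $\sqrt n$ corruptions.

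**Random label skew.** The loss does not require carefully placed priors. For independent Dirichlet$(\alpha)$ priors and Gaussian features, we compute both asymptotic tolerances exactly (Theorem 3). At $\alpha=1/2$, symmetry reduces $\varepsilon$ to $(2+o(1))\varepsilon^2$ as $\varepsilon\to0$, for any number of classes.

### 1.2 Related Work

**Robust federated inference and DeepSets.** Liu et al. (2022) and Dhasade et al. (2025) give guarantees for particular defenses. Known lower bounds for DeepSets (Zaheer et al., 2017) concern the latent dimension needed to represent symmetric functions (Wagstaff et al., 2019; Syed et al., 2026). Our lower bounds hold for all symmetric functions, so extra width does not avoid them.

**Anonymous and Byzantine detection.** The closest earlier work is by Chen and Wang (2019). They characterize error exponents when a fusion center receives unordered observations from heterogeneous sensors, and they identify the role of the population mixture, which we also use. Their sensor laws are arbitrary, so anonymity can be costly even without an attack. In their Byzantine application, the honest sensors are identically distributed. In our model, calibration makes anonymity free on clean data and limits its cost under attack. To our knowledge, this limit has not been determined before.

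Several of our tools are standard. Blinding fractions go back at least to Marano et al. (2009), coupling bounds on adversarial risk appear in Bhagoji et al. (2019) and Pydi and Jog (2020), and clipped likelihood ratios are due to Huber (1965).

**Forecast aggregation.** Calibrated, conditionally independent experts are a standard model (Bordley, 1982; Arieli et al., 2018). Guo and Kong (2025) add adversarial experts and give conditions under which a truncated mean is minimax optimal. Their experts share a prior and a marginal law, whereas the effect studied here comes from unequal priors. Correcting a posterior for its prior is also classical (Saerens et al., 2002).

## 2 Problem of Permutation-Invariant Inference

We use the setting of Dhasade et al. There are $K\ge2$ classes. Client $i\in[n]$ has a distribution $\mathcal D_i$ on $\mathcal X\times[K]$ and a model $h_i:\mathcal X\to\Delta^K$, where $\Delta^K$ is the probability simplex. Queries follow $\mathcal D=\frac1n\sum_i\mathcal D_i$. The set $\Gamma_f(x)$ consists of all $\mathbf z\in(\Delta^K)^n$ that differ from $\mathbf h(x)=(h_1(x),\dots,h_n(x))$ in at most $f$ positions.

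**Definition 1 (Regular system).** A system is *regular* if the following hold.

1. *Label skew.* Under $\mathcal D_i$, the label has a law $\pi_i$ with positive entries. The law $\mathbb P_y$ of $x$ given the label $y$ does not depend on $i$.
2. *Calibration.* Under $\mathcal D_i$, the conditional law of the label given $h_i(x)$ is $h_i(x)$.
3. *Independence.* Under each $\mathbb P_y$, the reports $h_1(x),\dots,h_n(x)$ are independent.

Its *skew* is $\max_{i,j,a,b}\big(\log\frac{\pi_i(a)}{\pi_i(b)}-\log\frac{\pi_j(a)}{\pi_j(b)}\big)$.

Write $\bar\pi=\frac1n\sum_i\pi_i$, and let $Q_{i,y}$ be the law of $h_i(x)$ under $\mathbb P_y$. An aggregator is a Borel map $\psi:(\Delta^K)^n\to[K]$. It may be chosen with full knowledge of the system and of $f$. Its class-wise and overall robust risks are
$$
\mathcal R_y(\psi,f)=\mathbb P_y\big[\exists\,\mathbf z\in\Gamma_f(x):\psi(\mathbf z)\ne y\big],\qquad \mathcal R_{\rm adv}(\psi,f)=\sum_y\bar\pi(y)\,\mathcal R_y(\psi,f).
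$$
We call $\psi$ *symmetric* if permuting its $n$ arguments never changes its output. A *DeepSet* of latent dimension $p$ is a symmetric aggregator of the form
$$
\psi(\mathbf z)=\arg\max_k\big[\mu\big(\mathrm{Pool}(\rho(z_1),\dots,\rho(z_n))\big)\big]_k ,
$$
with Borel maps $\rho:\Delta^K\to\mathbb R^p$ and $\mu:\mathbb R^p\to\Delta^K$. The pooling is either the mean or CWTM, which discards the $f$ largest and $f$ smallest values in each coordinate and averages the rest.

**Definition 2 (Tolerance).** Let $\mathcal S=(\mathcal S_n)$ be a sequence of regular systems, where $\mathcal S_n$ has $n$ clients and $K$ is fixed. Aggregators $(\psi_n)$ *tolerate* a fraction $\varepsilon\in[0,\frac12)$ if $\max_y\mathcal R_y(\psi_n,\lfloor\varepsilon n\rfloor)\to0$. Let $\varepsilon(\mathcal S)$ be the supremum of the fractions that can be tolerated, with $\sup\emptyset=0$. Let $\varepsilon_{\rm sym}(\mathcal S)$ be the same supremum over symmetric aggregators.

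Two facts serve as benchmarks. Both follow from standard arguments, given in Appendix A.

**Lemma 1.** *In every regular system, $\mathcal R_{\rm adv}(\cdot,0)$ is minimized by the symmetric aggregator*
$$
\psi_{\rm o}(\mathbf z)=\arg\max_y\ \frac{\bar\pi(y)}{\prod_i\pi_i(y)}\prod_i[z_i]_y .
$$

**Lemma 2.** *For a sequence of regular systems, let $\tau_n=\min_{a<b}\frac1n\sum_i\mathrm{TV}(Q_{i,a},Q_{i,b})$, where $\mathrm{TV}$ is total variation distance. Then $\varepsilon(\mathcal S)=\frac12\liminf_n\tau_n$. This tolerance is attained by comparing with a threshold, for each pair $a<b$, the number of clients with $[z_i]_a/\pi_i(a)>[z_i]_b/\pi_i(b)$.*

Thus symmetry costs nothing without corruption. It also costs no tolerance at zero skew, where the vote in Lemma 2 is symmetric. Any loss must come from corruption and skew together.

## 3 Worst-Case Label Skew

**Counter example.** Take two classes and the three types of client in Table 1. Bayes' rule shows that each type is calibrated.

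| Share of clients | Prior $\pi_i(1)$ | Possible values of $[h_i(x)]_1$ | Law if $y=1$ | Law if $y=2$ |
|---|---|---|---|---|
| 30% | $0.1$ | $(0,\ 1/4)$ | $(0,\ 1)$ | $(2/3,\ 1/3)$ |
| 40% | $0.5$ | $(1/4,\ 3/4)$ | $(1/4,\ 3/4)$ | $(3/4,\ 1/4)$ |
| 30% | $0.9$ | $(3/4,\ 1)$ | $(1/3,\ 2/3)$ | $(1,\ 0)$ |

*Table 1: A system with tolerance 30% and symmetric tolerance 10%.*

The average total variation distance is $0.6$, so Lemma 2 gives a tolerance of 30%. A symmetric aggregator sees only the histogram of the values $(0,\frac14,\frac34,1)$. This histogram tends to $(0,0.4,0.4,0.2)$ if $y=1$ and to $(0.2,0.4,0.4,0)$ if $y=2$. Corrupting 10% of the clients turns either one into $(0.1,0.4,0.4,0.1)$.

The reason is that the report $1/4$ is evidence for class 1 when the first type sends it, and evidence for class 2 when the second type does. The two contributions cancel in the histogram. Longer chains of types cancel more, but they need closer priors, and calibration then forces each client to be less informative.

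The following quantities describe this trade-off. For $\Lambda>0$, set
$$
C_1=1,\qquad C_m=1+(m-1)\coth\frac{\Lambda}{4(m-1)}\quad(m\ge2),\qquad \varepsilon_m=\frac{m}{2C_m}.
$$
The sequence $\varepsilon_m$ decreases strictly from $\frac12$ to $0$ (Appendix B.1). Define $F_\Lambda$ on $[0,\frac12]$ by
$$
F_\Lambda(0)=0,\qquad F_\Lambda(\varepsilon_m)=\frac{\varepsilon_m}{m},\qquad F_\Lambda\text{ affine on each }[\varepsilon_{m+1},\varepsilon_m].
$$

**Theorem 1.** *Let $K\ge2$ and $\Lambda>0$.*

*(i) Every sequence $\mathcal S$ of regular systems with skew at most $\Lambda$ satisfies*
$$\varepsilon_{\rm sym}(\mathcal S)\ge F_\Lambda(\varepsilon(\mathcal S)).$$
*DeepSets of latent dimension $\binom K2$, with either pooling, tolerate every fraction below this bound.*

*(ii) For every $\varepsilon\in(0,\frac12]$ there is such a sequence with $\varepsilon(\mathcal S)=\varepsilon$ and $\varepsilon_{\rm sym}(\mathcal S)=F_\Lambda(\varepsilon)$. Its global prior $\bar\pi$ tends to the uniform law. At any fixed corrupted fraction above $F_\Lambda(\varepsilon)$, all symmetric aggregators have $\mathcal R_1+\mathcal R_2\ge1-o(1)$.*

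*Moreover, $F_\Lambda(\varepsilon)\sim8\varepsilon^2/\Lambda$ as $\varepsilon\to0$ with $\Lambda$ fixed.*

The proof is deferred to Appendix B. Part (ii) uses chains of $m$ types; Table 1 is the case $m=3$, $\Lambda=\log81$, where $C_3=5$. Part (i) shows that no other calibrated system is worse. Its main step constructs one bounded score whose mean separates two classes by an amount controlled by the client's total variation distance, whatever that client's prior and report law.

**Consequence for the robustness gap.** Lemma 1 of Dhasade et al. bounds the robust risk by the clean risk of $\psi_{\rm o}$ plus the *robustness gap*, the probability that some corruption makes the aggregator disagree with $\psi_{\rm o}$. In part (ii) with $K=2$, the clean risk of $\psi_{\rm o}$ tends to zero. Hence every symmetric aggregator has gap at least $\frac12-o(1)$ at fractions above $F_\Lambda(\varepsilon)$. No change of width, pooling, training or analysis can avoid this. The prior-corrected vote has vanishing gap at every fraction below $\varepsilon$.

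## 4 Finitely Many Clients

Theorem 1 concerns budgets proportional to $n$. The next result holds for each $n$ and also covers smaller budgets.

**Theorem 2.** *Let $\Lambda>0$.*

*(i) Consider a regular system with $n$ clients and skew at most $\Lambda$. Suppose that $f<n/2$ and some aggregator has $\max_y\mathcal R_y(\psi,f)\le\frac14$. For every integer $0\le f'\le\frac{f^2}{4n(\Lambda+3)}$, there is a DeepSet $\psi'$ of latent dimension $\binom K2$, with either pooling, such that*
$$\max_y\mathcal R_y(\psi',f')\le(K-1)\,e^{-f^2/(8n)}.$$

*(ii) Let $1\le f'<n/2$ be an integer with $2\Lambda f'\le n$. There is a regular two-class system with $n$ clients and skew at most $\Lambda$ in which every symmetric aggregator has $\mathcal R_{\rm adv}(\psi,f')\ge\frac12$. In the same system, the prior-corrected vote satisfies*
$$\max_y\mathcal R_y(\psi,f)\le e^{-\Lambda f'/36}\qquad\text{for all } f\le\tfrac19\sqrt{n\Lambda f'}.$$

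The proof is deferred to Appendix C. When $\Lambda f'\ge50$, the system in (ii) meets the hypothesis of (i) with $f=\lfloor\frac19\sqrt{n\Lambda f'}\rfloor$. So for $\Lambda\ge1$, the budget in (i) is optimal up to an absolute constant.

For $f'=1$, one corruption leaves every symmetric aggregator no better than a coin. Against $\lfloor c\sqrt n\rfloor$ corruptions, the risk of the vote in the same system tends to $\Phi(2c-\sqrt{\Lambda/\pi})$, where $\Phi$ is the standard normal distribution function.

## 5 Dirichlet Label Skew

Dhasade et al. create heterogeneity in their experiments with a Dirichlet partition. We consider the related model in which $\pi_1,\pi_2,\dots$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors (Hsu et al., 2019).

Fix a signal strength $s>0$. Given the label $y$, client $i$ uses the feature $x_i=\sqrt s\,e_y+\xi_i$, where $e_y$ is a standard basis vector and the $\xi_i\sim\mathcal N(0,I_K)$ are independent. It reports its posterior $h_i(x)=\mathrm{softmax}(\log\pi_i+\sqrt s\,x_i)$. The first $n$ clients form a regular system $\mathcal S_n$. Aggregators may depend on the realized priors.

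**Theorem 3.** *Let $K\ge2$ and $\alpha,s>0$. Let $V$ be the log-odds of a $\mathrm{Beta}(\alpha,\alpha)$ variable and let $\xi$ be an independent standard normal. For almost every sequence of priors,*
$$
\varepsilon(\mathcal S)=\tfrac12\,\mathbb P\big[\,|\sqrt{2s}\,\xi|\le s\,\big],\qquad \varepsilon_{\rm sym}(\mathcal S)=\tfrac12\,\mathbb P\big[\,|V+\sqrt{2s}\,\xi|\le s\,\big].
$$
*In particular, with $B$ the Beta function,*
$$
\varepsilon_{\rm sym}(\mathcal S)\le\frac{s}{4^\alpha B(\alpha,\alpha)},\qquad\text{and}\qquad \varepsilon_{\rm sym}(\mathcal S)\sim\frac{4^{1-\alpha}\pi}{B(\alpha,\alpha)}\,\varepsilon(\mathcal S)^2\quad\text{as } s\to0 .
$$

The proof is deferred to Appendix D. For $\alpha=\frac12$ the constant equals $2$. For $\alpha=s=\frac12$, the tolerance exceeds 19% while the symmetric tolerance is below 8%.

## 6 Conclusion

For calibrated, conditionally independent clients under label skew, permutation invariance is free on clean reports but can square the tolerable corruption fraction. DeepSets attain the best worst-case tolerance available to symmetric aggregators. Going further requires client-specific information, and one prior vector per client suffices.

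These results are information-theoretic. They do not address learning the aggregator from samples or measure the loss for trained networks. The positive results also fail if conditional independence is simply dropped (Appendix E).

## A Proofs of Lemmas 1 and 2

### A.1 Likelihood ratios and proof of Lemma 1

Let $N_i=\sum_y\pi_i(y)Q_{i,y}$. Calibration is equivalent to
$$
Q_{i,y}(dz)=\frac{[z]_y}{\pi_i(y)}\,N_i(dz)\qquad\text{for all }y. \tag{1}
$$
By independence, the law of $\mathbf h(x)$ under $\mathbb P_y$ has density $\prod_i[z_i]_y/\pi_i(y)$ with respect to $\bigotimes_iN_i$. Thus $\psi_{\rm o}$ maximizes the posterior probability of the label, which proves Lemma 1. ∎

We record a consequence of (1). Fix $a<b$ in a system of skew at most $\Lambda$. Let $\beta_*=\min_i\log\frac{\pi_i(a)}{\pi_i(b)}$ and put
$$
\beta_i=\log\frac{\pi_i(a)}{\pi_i(b)}-\beta_*\in[0,\Lambda],\qquad t(z)=\log\frac{[z]_a}{[z]_b}-\beta_*\in[-\infty,\infty].
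$$
Set $t(z)=0$ when $[z]_a=[z]_b=0$, an event of probability zero under both labels. By (1), $L_i=t-\beta_i$ is the log-likelihood ratio of $Q_{i,a}$ to $Q_{i,b}$. With $M_i=\frac12(Q_{i,a}+Q_{i,b})$, this gives
$$
Q_{i,a}=\big(1+\tanh\tfrac{L_i}2\big)M_i,\qquad Q_{i,b}=\big(1-\tanh\tfrac{L_i}2\big)M_i. \tag{2}
$$
In particular, $\int\tanh\frac{L_i}2\,dM_i=0$ and $\int|\tanh\frac{L_i}2|\,dM_i=\mathrm{TV}(Q_{i,a},Q_{i,b})$.

### A.2 Scores and couplings

**Lemma 3.** *Consider a regular system and let $f<n/2$. For each pair $a<b$, take Borel scores $\varphi^{ab}_i:\Delta^K\to[0,w]$ and a threshold $\theta_{ab}$, and put $S_{ab}=\sum_i\varphi_i^{ab}(h_i(x))$. Suppose that for all pairs*
$$
\mathbb P_a[S_{ab}\le\theta_{ab}+fw]\le\eta,\qquad \mathbb P_b[S_{ab}\ge\theta_{ab}-fw]\le\eta .
$$
*Then some aggregator has $\max_y\mathcal R_y(\psi,f)\le(K-1)\eta$. If the scores do not depend on $i$, it can be taken to be a DeepSet of latent dimension $\binom K2$ with either pooling.*

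*If $\mathbb E_aS_{ab}-\mathbb E_bS_{ab}\ge nw\tau$ for all pairs and $f/n<\tau/2$, then suitable thresholds give $\eta=\exp(-2n(\tau/2-f/n)^2)$.*

*Proof.* Let $\widehat S_{ab}$ be the sum of the scores of the received reports. Then $|\widehat S_{ab}-S_{ab}|\le fw$. Say that $a$ beats $b$ if $\widehat S_{ab}>\theta_{ab}$, and that $b$ beats $a$ otherwise. Output the class that beats all others, or class 1 if there is none. Outside an event of probability at most $(K-1)\eta$, the true class wins all its comparisons under every corruption. If the scores do not depend on $i$, this is a mean-pooled DeepSet with $\rho=(\varphi^{ab})_{a<b}$.

For CWTM pooling, let $u_{(j)}$ and $v_{(j)}$ be the sorted clean and received scores of one pair. At most $f$ scores changed, so $u_{(j-f)}\le v_{(j)}\le u_{(j+f)}$ for $f<j\le n-f$. Summing gives
$$S_{ab}-2fw\le\sum_{j=f+1}^{n-f}v_{(j)}\le S_{ab}.$$
Hence $\widehat S_{ab}=fw+\sum_{j=f+1}^{n-f}v_{(j)}$, a function of the trimmed mean, is also within $fw$ of $S_{ab}$. The same argument applies.

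The last statement is Hoeffding's inequality with $\theta_{ab}=\frac12(\mathbb E_aS_{ab}+\mathbb E_bS_{ab})$. ∎

**Lemma 4.** *Let $a\ne b$. Suppose the laws of $\mathbf h(x)$ under $\mathbb P_a$ and $\mathbb P_b$ can be coupled so that, with probability at least $q$, the two vectors differ in at most $2f$ positions. Then every aggregator has $\mathcal R_a(\psi,f)+\mathcal R_b(\psi,f)\ge q$. For symmetric aggregators, it suffices that the vectors differ in at most $2f$ positions after one of them is permuted.*

*Proof.* On the stated event, some vector is within $f$ changes of both. Its output cannot equal both $a$ and $b$, so one of the two error events occurs. For a symmetric aggregator, permuting a clean vector does not affect its error event. ∎

### A.3 Proof of Lemma 2

By (1), the score $\mathbf 1\{[z]_a/\pi_i(a)>[z]_b/\pi_i(b)\}$ has means under $Q_{i,a}$ and $Q_{i,b}$ that differ by exactly $\mathrm{TV}(Q_{i,a},Q_{i,b})$. By Lemma 3, every fraction below $\frac12\liminf\tau_n$ is tolerated.

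Conversely, take a pair attaining $\tau_n$ and couple each client's two laws maximally, independently across clients. The number of disagreements has mean $n\tau_n$ and variance at most $n$. If $\varepsilon>\frac12\liminf\tau_n$, then along a subsequence this number is at most $2\lfloor\varepsilon n\rfloor$ with probability tending to one. By Lemma 4, $\varepsilon$ cannot be tolerated. ∎

## B Proof of Theorem 1

We first describe the linear pieces of $F_\Lambda$, then construct a score for each piece, and finally build the matching systems.

### B.1 Properties of $F_\Lambda$

Since $\coth$ is strictly convex on $(0,\infty)$, so is $x\mapsto x\coth\frac{\Lambda}{4x}$. The latter function tends to $0$ at $0$. Put $C_0=0$ and note that $C_2-C_1=\coth\frac\Lambda4>1=C_1-C_0$. Thus $(C_m)_{m\ge0}$ is strictly convex, $C_m/m$ is strictly increasing, and $\varepsilon_m$ is strictly decreasing.

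As $m\to\infty$ we have $C_m\sim4m^2/\Lambda$. Hence $\varepsilon_m\sim\Lambda/(8m)$ and $F_\Lambda(\varepsilon_m)\sim8\varepsilon_m^2/\Lambda$. Since $F_\Lambda$ is increasing and $\varepsilon_{m+1}/\varepsilon_m\to1$, it follows that $F_\Lambda(\varepsilon)\sim8\varepsilon^2/\Lambda$.

Now fix $m\ge1$ and set
$$d=C_{m+1}-C_m,\qquad w=md-C_m>0 .$$
Convexity gives
$$
kd-C_k\le w\quad\text{for all }k\ge1,\qquad\text{with equality for }k=m,\,m+1. \tag{3}
$$
The two equality cases show that
$$
F_\Lambda(\varepsilon)=\frac{2d\varepsilon-1}{2w}\qquad\text{for }\varepsilon\in[\varepsilon_{m+1},\varepsilon_m], \tag{4}
$$
because both sides are affine and equal $1/(2C_k)$ at $\varepsilon_k$ for $k=m,m+1$.

### B.2 One score for all priors

**Lemma 5.** *There are a nondecreasing function $\varphi:[-\infty,\infty]\to[0,w]$ and a function $\gamma:[0,\Lambda]\to\mathbb R$ such that, for all $t\in[-\infty,\infty]$ and $\beta\in[0,\Lambda]$,*
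$$
2\big(\varphi(t)-\gamma(\beta)\big)\tanh\tfrac{t-\beta}2\ \ge\ d\,\big|\tanh\tfrac{t-\beta}2\big|-1. \tag{5}
$$

*Proof.* Let $g(u)=\frac12\big(d-\coth\frac u2\big)$ for $u>0$, with $g(\infty)=\frac{d-1}2$. This function is increasing and concave. Define $G(0)=0$ and, for $0<\beta\le\Lambda$,
$$
G(\beta)=\sup\Big(\{0\}\cup\big\{2k\,g\big(\tfrac\beta{2k}\big):k=1,2,\dots\big\}\Big).
$$
Then $G$ is nonnegative and nondecreasing.

**(i) Bounding $G$.** For $k\ge1$, inequality (3) at $k+1$ gives
$$2k\,g\big(\tfrac\Lambda{2k}\big)=kd-C_{k+1}+1\le w-d+1.$$
Inequality (3) at $1$ gives $0\le w-d+1$. Hence
$$
G(\Lambda)\le w-2g(\infty). \tag{6}
$$

**(ii) Growth of $G$.** We claim that for $0\le\beta'<t<\beta\le\Lambda$,
$$
G(\beta')+g(t-\beta')+g(\beta-t)\le G(\beta). \tag{7}
$$
We check each term in the supremum defining $G(\beta')$. For the term $0$, concavity and monotonicity give
$$g(t-\beta')+g(\beta-t)\le2g\big(\tfrac{\beta-\beta'}2\big)\le2g\big(\tfrac\beta2\big)\le G(\beta).$$
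For the term with index $k$, apply Jensen's inequality to $2k+2$ positive arguments whose sum is $\beta$:
$$
2k\,g\big(\tfrac{\beta'}{2k}\big)+g(t-\beta')+g(\beta-t)\le(2k+2)\,g\big(\tfrac{\beta}{2k+2}\big)\le G(\beta).
$$

**(iii) The score.** Define
$$
\gamma(\beta)=g(\infty)+G(\beta),\qquad \varphi(t)=\sup\Big(\{0\}\cup\big\{\gamma(\beta')+g(t-\beta'):\beta'\in[0,\Lambda],\ \beta'<t\big\}\Big).
$$
The function $\varphi$ is nondecreasing. By (6), it takes values in $[0,w]$.

If $t>\beta$, then $\varphi(t)-\gamma(\beta)\ge g(t-\beta)$ by definition.

If $t<\beta$, every term in the supremum defining $\varphi(t)$ is at most $\gamma(\beta)-g(\beta-t)$. For the term $0$, this holds because $G\ge0$ and $g\le g(\infty)$. For the other terms, it is (7). So $\gamma(\beta)-\varphi(t)\ge g(\beta-t)$.

In both cases, multiply by $2\tanh\frac u2$ with $u=|t-\beta|$. Since $2g(u)\tanh\frac u2=d\tanh\frac u2-1$, we obtain (5). For $t=\beta$, inequality (5) reads $0\ge-1$. ∎

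### B.3 Proof of part (i)

There is nothing to prove if $\varepsilon(\mathcal S)=0$. Otherwise choose $m$ with $\varepsilon(\mathcal S)\in[\varepsilon_{m+1},\varepsilon_m]$. For each pair $a<b$, use the score $\varphi^{ab}(z)=\varphi(t(z))$, with $t$ as in Appendix A.1. This score does not depend on the client.

Integrate (5) with $\beta=\beta_i$ against $M_i$. By (2), the term containing $\gamma(\beta_i)$ vanishes, and
$$
\int\varphi^{ab}\,dQ_{i,a}-\int\varphi^{ab}\,dQ_{i,b}\ \ge\ d\,\mathrm{TV}(Q_{i,a},Q_{i,b})-1 .
$$
Summing over clients gives $\mathbb E_aS_{ab}-\mathbb E_bS_{ab}\ge n(d\tau_n-1)$. By Lemma 3, the resulting DeepSets tolerate every fraction below
$$
\liminf_n\frac{d\tau_n-1}{2w}=\frac{2d\,\varepsilon(\mathcal S)-1}{2w}=F_\Lambda(\varepsilon(\mathcal S)),
$$
where we used Lemma 2 and (4). ∎

### B.4 Proof of part (ii)

It suffices to specify priors and report laws satisfying (1). They define a regular system through $\mathcal X=(\Delta^K)^n$, $\mathbb P_y=\bigotimes_iQ_{i,y}$ and $h_i(x)=x_i$. We first take $K=2$ and describe priors and reports by their log-odds.

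**(i) A chain of $m$ types.** For $m\ge2$, let $\beta_1<\dots<\beta_m$ be equally spaced from $-\Lambda/2$ to $\Lambda/2$. For $m=1$, let $\beta_1=0$. Put $t_0=-\infty$, $t_m=+\infty$, and $t_j=\frac12(\beta_j+\beta_{j+1})$ for $0<j<m$. With $\coth\infty=1$, set
$$
A_j=\coth\tfrac{t_j-\beta_j}2,\qquad B_j=\coth\tfrac{\beta_j-t_{j-1}}2,\qquad T_j=\frac2{A_j+B_j}.
$$
A client of type $j$ has prior log-odds $\beta_j$ and report laws
$$
Q_{j,1}=\tfrac{T_j}2\big[(A_j+1)\delta_{t_j}+(B_j-1)\delta_{t_{j-1}}\big],\qquad Q_{j,2}=\tfrac{T_j}2\big[(A_j-1)\delta_{t_j}+(B_j+1)\delta_{t_{j-1}}\big].
$$
Both are probability measures. Since $\frac{\coth(u/2)+1}{\coth(u/2)-1}=e^u$, their likelihood ratio at each atom $t$ is $e^{t-\beta_j}$. So the client is calibrated. Moreover,
$$
Q_{j,1}-Q_{j,2}=T_j(\delta_{t_j}-\delta_{t_{j-1}}),\qquad \sum_{j=1}^m\frac1{T_j}=C_m .
$$
The second identity holds because $B_1=A_m=1$ and the other $2(m-1)$ numbers $A_j,B_j$ equal $\coth\frac\Lambda{4(m-1)}$.

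Give type $j$ the share $1/(T_jC_m)$ of the clients. The average total variation distance is then $m/C_m=2\varepsilon_m$. The average of the signed differences telescopes:
$$
\sum_{j=1}^m\frac{Q_{j,1}-Q_{j,2}}{T_jC_m}=\frac{\delta_{+\infty}-\delta_{-\infty}}{C_m}=2F_\Lambda(\varepsilon_m)\,(\delta_{+\infty}-\delta_{-\infty}). \tag{8}
$$

**(ii) Mixing two chains.** Write $\varepsilon=\lambda\varepsilon_m+(1-\lambda)\varepsilon_{m+1}$ with $\lambda\in[0,1]$. Assign shares $\lambda$ and $1-\lambda$ to the chains of lengths $m$ and $m+1$, rounding the number of clients of each type by $O(1)$. The skew is at most $\Lambda$, and Lemma 2 gives $\varepsilon(\mathcal S)=\varepsilon$. The shares are invariant under $\beta\mapsto-\beta$, so $\bar\pi$ tends to the uniform law.

There are finitely many possible reports. Under each label, their empirical frequencies converge in probability to the average report law. By (8), the two limits are at total variation distance $2F_\Lambda(\varepsilon)$. Independent report vectors drawn under the two labels can therefore be permuted to agree in all but $(2F_\Lambda(\varepsilon)+o(1))n$ positions, with probability tending to one.

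By Lemma 4, every symmetric aggregator has $\mathcal R_1+\mathcal R_2\ge1-o(1)$ at any fixed fraction above $F_\Lambda(\varepsilon)$. Together with part (i) of the theorem, this gives $\varepsilon_{\rm sym}(\mathcal S)=F_\Lambda(\varepsilon)$.

**(iii) More classes.** Multiply the two prior entries by $2/K$ and give every further class prior $1/K$. Under labels 1 and 2, pad the reports with zeros. Under a label $k\ge3$, let every client report $e_k$. The system remains regular. Its skew is still at most $\Lambda$, because $\beta\mapsto\log(1+e^{\pm\beta})$ is 1-Lipschitz. Every pair other than $(1,2)$ has total variation distance 1, so both conclusions are unchanged. ∎

## C Proof of Theorem 2

### C.1 Proof of part (i)

Fix $a<b$ and use the notation of Appendix A.1.

**(i) Total signal.** Couple each client's two laws maximally, independently across clients. By Lemma 4 and the hypothesis, there are more than $2f$ disagreements with probability at least $\frac12$. Taking expectations gives $\sum_i\mathrm{TV}(Q_{i,a},Q_{i,b})\ge f$.

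Let
$$H_i^2=1-\int\sqrt{dQ_{i,a}\,dQ_{i,b}}=1-\int\frac{dM_i}{\cosh(L_i/2)}.$$
The standard inequality $H_i^2\ge\frac12\mathrm{TV}(Q_{i,a},Q_{i,b})^2$ and Cauchy–Schwarz give $\sum_iH_i^2\ge f^2/(2n)$.

**(ii) A clipped score.** Let $\bar t$ be $t$ clipped to $[-\frac32,\Lambda+\frac32]$. We use the score $\bar t+\frac32$, which lies in $[0,w]$ for $w=\Lambda+3$. Put $W_i=\bar t-\beta_i$. Then $W_i$ has the sign of $L_i$, and $\min(|L_i|,\frac32)\le|W_i|\le|L_i|$. For finite $L_i$ we claim that
$$
\cosh\tfrac{L_i-W_i}2-1\le\tfrac12\big(\cosh\tfrac{L_i}2-1\big). \tag{9}
$$
If $|L_i|\le\frac32$, the left side is zero. Otherwise $|L_i-W_i|\le|L_i|-\frac32$. Then (9) follows from $\cosh x-1=2\sinh^2\frac x2$, the bound $\sinh(x-c)\le e^{-c}\sinh x$ for $0\le c\le x$, and $e^{-3/4}<\frac12$.

By (2) and (9),
$$
\tfrac12\big(\mathbb E_ae^{-W_i/2}+\mathbb E_be^{W_i/2}\big)=\int\frac{\cosh\frac{L_i-W_i}2}{\cosh\frac{L_i}2}\,dM_i\le\int\frac12\Big(1+\frac1{\cosh\frac{L_i}2}\Big)dM_i=1-\frac{H_i^2}2 .
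$$
At $L_i=\pm\infty$ the first integrand is read as $e^{-|W_i|/2}\le\frac12$, so the bound holds there too.

**(iii) Combining.** Let $U_a=\mathbb E_ae^{-S_{ab}/2}$ and $U_b=\mathbb E_be^{S_{ab}/2}$. The sum $S_{ab}$ differs from $\sum_iW_i$ by a constant, which cancels in $U_aU_b$. Independence and the AM–GM inequality give
$$U_aU_b\le\prod_i\big(1-H_i^2/2\big)^2\le e^{-f^2/(2n)}.$$
Choose $\theta_{ab}$ so that $e^{\theta_{ab}/2}U_a=e^{-\theta_{ab}/2}U_b=\sqrt{U_aU_b}$. By Markov's inequality, both probabilities in Lemma 3, at budget $f'$, are at most
$$e^{f'w/2}\,e^{-f^2/(4n)}\le e^{-f^2/(8n)}.$$
Lemma 3 completes the proof. ∎

### C.2 Proof of part (ii)

Let $s=2\Lambda f'/n\le1$. Client $i$ has prior log-odds $\beta_i=\frac\Lambda n\big(i-\frac{n+1}2\big)$. The log-odds of its report have law $\mathcal N(\beta_i+\frac s2,s)$ under label 1 and $\mathcal N(\beta_i-\frac s2,s)$ under label 2. The likelihood ratio at $t$ is $e^{t-\beta_i}$, so the client is calibrated. The skew is at most $\Lambda$, and $\bar\pi$ is uniform.

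Since $\beta_{i+2f'}=\beta_i+s$, we have $Q_{i,1}=Q_{i+2f',2}$ for $i\le n-2f'$. Couple these pairs of reports to be equal. After a permutation, the two report vectors always differ in at most $2f'$ positions. Lemma 4 gives $\mathcal R_{\rm adv}(\psi,f')\ge\frac12$ for every symmetric $\psi$.

Each client has total variation distance $\tau=2\Phi(\sqrt s/2)-1\ge\sqrt s/3$, because the normal density exceeds $\frac13$ on $[-\frac12,\frac12]$. If $f\le\frac19\sqrt{n\Lambda f'}$, then $f/n\le\sqrt s/12$, and so $\tau/2-f/n\ge\sqrt s/12$. Lemma 3 bounds the class-wise risks of the vote by $e^{-ns/72}=e^{-\Lambda f'/36}$. ∎

For the limit stated after Theorem 2, take $f'=1$, so that $\tau\sqrt n\to\sqrt{\Lambda/\pi}$. The number of correct votes is $\mathrm{Binomial}(n,\frac{1+\tau}2)$. Up to ties, the adversary succeeds exactly when this number is at most $n/2+f$. For $f=\lfloor c\sqrt n\rfloor$, the central limit theorem gives the limit $\Phi(2c-\sqrt{\Lambda/\pi})$.

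## D Proof of Theorem 3

Write $\pi_i=\mathrm{softmax}(Y_i)$, where the coordinates of $Y_i\in\mathbb R^K$ are logarithms of independent $\mathrm{Gamma}(\alpha,1)$ variables. Under label $y$, client $i$ reports $\mathrm{softmax}(v_i)$ with
$$v_i=Y_i+s\,e_y+\sqrt s\,\xi_i .$$

**(i) Unrestricted tolerance.** For a pair $a<b$, the vote of Lemma 2 is $\mathbf 1\{[x_i]_a>[x_i]_b\}$. Its two means differ by
$$\mathbb P[s+\sqrt{2s}\,\xi>0]-\mathbb P[-s+\sqrt{2s}\,\xi>0]=\mathbb P\big[|\sqrt{2s}\,\xi|\le s\big].$$
By Appendix A.3 this is $\mathrm{TV}(Q_{i,a},Q_{i,b})$. Lemma 2 gives the first formula.

**(ii) The population laws.** Let $\bar Q_y$ be the law of $v_1$ with $Y_1$ integrated out. Its density is $\prod_kr\big([v]_k-s\mathbf 1\{k=y\}\big)$, where $r$ is the convolution of $u\mapsto e^{\alpha u-e^u}/\Gamma(\alpha)$ with a Gaussian density. Both functions are log-concave, so $r$ is log-concave and $r(u-s)/r(u)$ is nondecreasing.

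Consequently the density of $\bar Q_a$ is at least that of $\bar Q_b$ where $[v]_a>[v]_b$, and at most that of $\bar Q_b$ elsewhere. Since $[Y_1]_a-[Y_1]_b$ has the law of $V$,
$$
\bar\tau:=\mathrm{TV}(\bar Q_a,\bar Q_b)=(\bar Q_a-\bar Q_b)\big\{[v]_a>[v]_b\big\}=\mathbb P\big[|V+\sqrt{2s}\,\xi|\le s\big].
$$

**(iii) Achievability.** Use the score $\mathbf 1\{[z]_a>[z]_b\}$ for every client. By the strong law of large numbers, for almost every $(Y_i)$ we have $\frac1n(\mathbb E_aS_{ab}-\mathbb E_bS_{ab})\to\bar\tau$ for all pairs. Lemma 3 gives $\varepsilon_{\rm sym}(\mathcal S)\ge\bar\tau/2$.

**(iv) Converse.** We need a coupling for fixed priors. Partition $\mathbb R^K$ into cubes of side $\delta\in\{1,\frac12,\frac13,\dots\}$. Given $Y_i$, let $\tilde v_i$ be drawn by choosing a cube with its probability under $v_i$, and then a uniform point in that cube.

Let $q$ be the density of $\mathcal N(0,sI_K)$. Averaging any translate of $q$ over the cubes changes it in $L^1$ by at most
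$$
\eta(\delta)=\delta^{-K}\int_{\|u\|_\infty\le\delta}\|q(\cdot+u)-q\|_1\,du ,
$$
and $\eta(\delta)\to0$ as $\delta\to0$. So under each label we can couple $(v_i)$ with $(\tilde v_i)$ so that, with probability tending to one, they differ in at most $(\eta(\delta)+o(1))n$ positions.

By the strong law, almost every $(Y_i)$ has the following property: for each label, each $\delta$ and each cube, the average over $i\le n$ of the conditional probability of that cube tends to its $\bar Q_y$-probability. Fix such a sequence. By Chebyshev's inequality, each empirical cube frequency converges in probability to the same limit. The limits sum to one, so the frequency vector converges in probability in $\ell^1$.

Draw the cubes of all clients independently under labels $a$ and $b$. In each cube, pair as many clients from the two draws as possible. Give each pair one shared uniform point, and give unpaired clients independent uniform points. This preserves the law of $(\tilde v_i)$ under each label. The unpaired fraction is half the $\ell^1$ distance between the two frequency vectors, which is at most $\bar\tau+o(1)$ with probability tending to one.

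Combine the three couplings and apply softmax. With probability tending to one, the two report vectors differ, after a permutation, in at most $(\bar\tau+2\eta(\delta)+o(1))n$ positions. Lemma 4 gives $\varepsilon_{\rm sym}(\mathcal S)\le\bar\tau/2+\eta(\delta)$. Letting $\delta\to0$ proves the second formula.

**(v) Small signals.** The variable $V$ has density
$$p_V(u)=\frac{(2\cosh\frac u2)^{-2\alpha}}{B(\alpha,\alpha)},$$
which is continuous and maximal at $0$, with $p_V(0)=4^{-\alpha}/B(\alpha,\alpha)$. If $U$ is uniform on $[-1,1]$ and independent of $\xi$, then
$$\bar\tau/2=s\,\mathbb E\,p_V\big(sU-\sqrt{2s}\,\xi\big).$$
This is at most $s\,p_V(0)$, and it is asymptotic to $s\,p_V(0)$ as $s\to0$ by bounded convergence. Finally, $\varepsilon(\mathcal S)=\Phi(\sqrt{s/2})-\frac12\sim\sqrt{s/(4\pi)}$, which gives the stated constant. ∎

## E Dependent Reports

Without the independence condition, Lemma 1 and the positive parts of Theorems 1 and 2 fail even at zero skew.

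Let $n$ be divisible by 4 and let $c_1,c_2\in\{\pm1\}^n$ be orthogonal vectors, each with zero sum. Take uniform priors on two classes and fix $\eta\in(0,1)$. Given the label $y$, draw $x\in\{\pm1\}^n$ as follows. With probability $1-\eta$, it is uniform on $\{c_y,-c_y\}$. Otherwise it is the all-ones vector if $y=1$, and its negative if $y=2$. The reports
$$h_i(x)=\Big(\frac{1+\eta x_i}2,\ \frac{1-\eta x_i}2\Big)$$
are calibrated.

The six possible sign vectors differ pairwise in at least $n/2$ positions, so nearest-neighbor decoding has zero robust risk for every $f<n/4$. With probability $1-\eta$, however, the multiset of reports is the same balanced multiset under both labels. Every symmetric aggregator therefore has risk at least $(1-\eta)/2$, even for $f=0$.
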